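\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\rem}[1]{\paragraph{Remark}{\it #1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\HH}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\Net}{\mathcal N}
\newcommand{\En}{\mathcal E}
\newcommand{\St}{\mathcal S_p}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{Stein Variational Gradient Descent from Singular Initializations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein variational gradient descent (SVGD) approximates a target distribution by pushing an initial measure through a sequence of smooth maps. Its convergence theory assumes that the initial KL divergence is finite, which excludes every singular measure. This paper proves convergence without that assumption. We show that SVGD converges, on average over the iterations, from almost every small $C^m$ deformation of any measure of positive correlation dimension and finite second moment, for example from almost every curve in $\R^d$. For analytic kernels, including the Gaussian kernel, the squared Stein discrepancy of the averaged or best iterate after $L$ steps is $O(\log L/L)$. This is within a logarithm of the best general rate known under finite KL divergence. In one dimension no deformation is needed, and atoms are the only obstruction.
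\end{abstract}

\section{Introduction}

Stein variational gradient descent (SVGD) \cite{liuwang} is a sampling method that needs only the score of the target and injects no noise. Each iteration moves the current measure along the velocity field that best reduces the KL divergence within a reproducing kernel Hilbert space. The velocity is an expectation under the current measure, so the algorithm makes sense whether or not that measure has a density.

The basic convergence theorem is due to Liu \cite[Theorem 3.3]{liu17}. If the initial measure $\mu_0$ has finite KL divergence from the target, then each small step lowers the divergence by a multiple of the squared Stein discrepancy, and weak convergence follows. Later work derived an $O(1/L)$ rate for the averaged squared discrepancy after $L$ steps and relaxed the conditions on the target \cite{korba,salim,sun}. The recent analysis of Liu, Ghosh, Lu and Nowicki \cite{lgln} retains just three assumptions: a one-sided smoothness bound on the potential, a regular kernel, and finite initial KL divergence.

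The last assumption is not a technicality. SVGD acts by diffeomorphisms, so a measure carried by a curve stays on a curve, and its KL divergence is infinite at every iteration. Convergence can indeed fail in this situation: for a standard Gaussian target and a radial kernel, a measure on a coordinate axis never leaves the axis. Such singular measures arise whenever the initial particles come from a smooth generator with a low dimensional input.

In this work we show that failure is exceptional. Take any measure of positive dimension and deform it by a random map that is as small as we like in $C^m$. The deformation does not change the dimension. We prove that, almost surely, SVGD converges on average from the deformed measure for all targets and smooth kernels at once, with rate $O(\log L/L)$ for analytic kernels. The proof replaces the initial KL divergence by the largest mean volume expansion that $L$ smooth steps can produce on $\mu_0$, and shows by a counting argument that this is only $O(\log L)$. We also give a finite-particle version, and identify initial measures that need no deformation.

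\section{Stein Variational Gradient Descent (SVGD)}\label{sec:svgd}

We first fix the setting. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $B_r=\{x:|x|\le r\}$, and $\Phi\mu$ for the pushforward of $\mu$ by $\Phi$. Weak convergence is denoted by $\Rightarrow$. It is metrized by $\BL(\mu,\nu)=\sup(\E_\mu h-\E_\nu h)$, the supremum being over $1$-Lipschitz $h$ with $|h|\le1$.

The target $\nu_p$ is a probability measure with density $p=e^{-V}$ on $\R^d$. As in \cite{lgln}, we assume throughout that $V\in C^1$ and that, for some $M>0$,
\begin{equation}\label{eq:V}
V(y)\le V(x)+\nabla V(x)\cdot(y-x)+\tfrac M2|y-x|^2\qquad\text{for all }x,y.
\end{equation}
This covers all targets with Lipschitz score and all finite Gaussian mixtures. Integrating the resulting lower bound on $e^{-V(y)}$ shows that $V_*=\inf V>-\infty$. Taking $y=x-\nabla V(x)/M$ gives $|\nabla V|^2\le2M(V-V_*)$. Hence $V$ grows at most quadratically and $\nabla V$ at most linearly.

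Let $\HH_0$ be the reproducing kernel Hilbert space of a positive definite kernel $k$, and let $\HH=\HH_0^d$. We say that $k$ has \emph{order} $s\in\{1,2,\dots\}$ if $\HH\subset C^{s+1}$ and, for some $K_0$,
\begin{equation}\label{eq:order}
\sup_x|\partial^\beta\phi(x)|\le K_0^{|\beta|+1}|\beta|!\,\|\phi\|_\HH\qquad\text{for all }\phi\in\HH,\ |\beta|\le s+1.
\end{equation}
We call $k$ \emph{analytic}, or of order $s=\omega$, if one $K_0$ works for all $\beta$, and we set $1/\omega=0$. For $k(x,y)=\kappa(x-y)$ the reproducing property gives $|\partial^\beta\phi|\le|\partial^{2\beta}\kappa(0)|^{1/2}\|\phi\|_\HH$ \cite[Corollary 4.36]{sc}. So $k$ has order $s$ if $\kappa\in C^{2s+2}$, and is analytic if $\kappa$ is real analytic. In particular, the Gaussian kernels and the inverse multiquadric (IMQ) kernels $\kappa(z)=(c^2+|z|^2)^{-\gamma}$, $c,\gamma>0$, are analytic. All kernels below have order at least $1$. We fix $b_0,b_1>0$ such that
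\[
|\phi(x)|\le b_0\|\phi\|_\HH,\qquad\|\nabla\phi(x)\|_F\le b_1\|\phi\|_\HH,\qquad\text{and set}\quad R=\tfrac12Mb_0^2+b_1^2.
\]

The Stein operator is $\St\phi=-\nabla V\cdot\phi+\nabla\cdot\phi$. If $\mu$ has a finite first moment, then $\E_\mu[\St\phi]=\langle\phi^*_\mu,\phi\rangle_\HH$ for all $\phi\in\HH$, where
\[
\phi^*_\mu=\E_{x\sim\mu}\big[-\nabla V(x)k(x,\cdot)+\nabla_xk(x,\cdot)\big].
\]
The Stein discrepancy is $\D(\mu\,\|\,\nu_p)=\|\phi^*_\mu\|_\HH$ \cite{ksd1,ksd2}. To pass from it to weak convergence, \cite{liu17} assumes that for every sequence of measures $\rho_j$,
\begin{equation}\label{eq:W}
\D(\rho_j\,\|\,\nu_p)\to0\quad\text{implies}\quad\rho_j\Rightarrow\nu_p.
\end{equation}
This holds for IMQ kernels with $\gamma<1$ and distantly dissipative targets with Lipschitz score \cite[Theorem 8]{gm}. We use \eqref{eq:W} only where we say so.

Given $\mu_0$ and $0<\epsilon\le1/(2R)$, the SVGD iteration is
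\begin{equation}\label{eq:svgd}
\mu_{\ell+1}=(\id+\epsilon_\ell\phi^*_{\mu_\ell})\mu_\ell,\qquad
\epsilon_\ell=\min\Big\{\epsilon,\frac1{2b_1D_\ell}\Big\},\qquad D_\ell=\D(\mu_\ell\,\|\,\nu_p).
\end{equation}
The cap proportional to $1/D_\ell$ keeps each step invertible, as suggested in \cite{liu17}. When $\mu_0$ is an empirical measure, \eqref{eq:svgd} is the usual particle algorithm. We will bound the total dissipation $\En_L=\sum_{\ell<L}\epsilon_\ell D_\ell^2$. Capped steps satisfy $D_\ell=2b_1\epsilon_\ell D_\ell^2$, and the Cauchy--Schwarz inequality on the other steps gives
\begin{equation}\label{eq:avg}
\frac1L\sum_{\ell<L}D_\ell\le\sqrt{\frac{\En_L}{\epsilon L}}+\frac{2b_1\En_L}{L}.
\end{equation}
The left side bounds the discrepancy of the averaged iterate $\bar\mu_L=\frac1L\sum_{\ell<L}\mu_\ell$. It also bounds that of the best iterate $\mu_{\ell(L)}$, where $\ell(L)$ minimizes $D_\ell$ over $\ell<L$.

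\section{SVGD Dynamics without a Density}\label{sec:main}

We begin with a descent inequality that needs no density (Section~\ref{sec:descent}). Our main theorem concerns the large time limit (Section~\ref{sec:time}), and its proof extends to particles (Section~\ref{sec:sample}). We then treat undeformed initial measures (Section~\ref{sec:fixed}) and compare with earlier work (Section~\ref{sec:compare}). The proofs are in the Appendix.

\subsection{Descent and Volume Expansion}\label{sec:descent}

For an order $s$ and an integer $K\ge1$, let $\U(s,K)$ be the set of $C^{s+1}$ fields $w:\R^d\to\R^d$ with
\[
\sup_x\|\nabla w(x)\|\le\tfrac12,\qquad\sup_x|\partial^\beta w(x)|\le K^{|\beta|+1}|\beta|!\quad\text{for }|\beta|\le s+1.
\]
When $s=\omega$ the fields are smooth and the bound is required for all $\beta$. Each map $\id+w$ is an orientation preserving diffeomorphism. Let $\F_L=\F_L(s,K)$ be the set of compositions of $L$ such maps, and define
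\[
J_\Phi=\log\det\nabla\Phi,\qquad\Gamma_L(\mu)=\sup_{\Phi\in\F_L}\E_\mu[J_\Phi].
\]
The quantity $\Gamma_L(\mu)$ depends on $(s,K)$ but not on the target. It is nondecreasing in $L$, because $0\in\U(s,K)$.

\begin{lem}\label{lem:descent}
Let $k$ have order $s$, let $\mu_0$ have a finite second moment, and let $\Phi_L$ be the composition of the first $L$ maps in \eqref{eq:svgd}. Then $\Phi_L\in\F_L(s,K)$ for every integer $K\ge K_0\max\{1,1/(2b_1)\}$, and
\begin{equation}\label{eq:descent}
\tfrac12\En_L+\E_{\mu_L}[V]-\E_{\mu_0}[V]\le\E_{\mu_0}[J_{\Phi_L}]\le\Gamma_L(\mu_0).
\end{equation}
\end{lem}

\rem{The first inequality is Liu's descent estimate, written along trajectories. If $\KL(\mu_0\,\|\,\nu_p)<\infty$, a change of variables turns it into $\frac12\En_L\le\KL(\mu_0\,\|\,\nu_p)-\KL(\mu_L\,\|\,\nu_p)$. In general we only know that $\Gamma_L\le dL$, which gives no decay in \eqref{eq:avg}. Linear growth does occur for a measure on a segment in $\R^d$, $d\ge2$, since every step can expand the normal directions. The problem is therefore to show that $\Gamma_L$ is typically much smaller.}

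\subsection{Large Time Asymptotic from Almost Every Initialization}\label{sec:time}

Let $\lambda$ be a probability measure on $\R^q$ of positive correlation dimension. That is, for some $\alpha>0$ and $C_\lambda<\infty$,
\begin{equation}\label{eq:dim}
(\lambda\otimes\lambda)\{(z,z'):|z-z'|\le r\}\le C_\lambda r^\alpha\qquad\text{for all }r>0.
\end{equation}
Let $G_0:\R^q\to\R^d$ be any measurable map with $\E_\lambda|G_0|^2<\infty$. There is no relation between $q$ and $d$, and $\alpha$ may be arbitrarily small.

Fix an integer $m\ge1$ and a size $\sigma>0$. Fix a smooth function $\chi$ that equals $1$ on $[0,1]^q$ and is supported in $(-\frac12,\frac32)^q$. With $\xi_{j,u}$ independent and uniform on $[-1,1]^d$, set
\begin{equation}\label{eq:init}
W(z)=\sum_{j\ge0}a_j\sum_{u\in\mathbb Z^q}\xi_{j,u}\,\chi(2^jz-u),\qquad a_j=\sigma2^{-(m+1)j},\qquad\mu_0=(G_0+W)\lambda.
\end{equation}
Every realization satisfies $\|W\|_{C^m}\le C\sigma$, where $C$ depends only on $\chi,m,q,d$. The map $W$ is drawn once and then held fixed. In particular, $\mu_0$ is \emph{not} averaged over $W$, and no smoothing takes place.

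\begin{thm}\label{thm:main}
Let $\mu_0$ be given by \eqref{eq:init}, and let $C_*=d+1+d(m+1)(2d+6)/\alpha$. For almost every $W$, the following statements hold simultaneously for all targets satisfying \eqref{eq:V}, all kernels of the stated type, and all $0<\epsilon\le1/(2R)$.

1. If $k$ is analytic, then $\En_L\le2C_*\log L+O(1)$. Consequently,
\[
\frac1L\sum_{\ell<L}\D(\mu_\ell\,\|\,\nu_p)=O\Big(\sqrt{\frac{\log L}{L}}\Big),\qquad
\D(\bar\mu_L\,\|\,\nu_p)^2+\D(\mu_{\ell(L)}\,\|\,\nu_p)^2=O\Big(\frac{\log L}L\Big).
\]

2. If $k$ has finite order $s$, then $\limsup_L\En_L/L\le2d^2(m+1)/(\alpha s)$. In particular, $\frac1L\sum_{\ell<L}D_\ell\to0$ if $k$ has every finite order.

3. Suppose that either (a) $k$ has every finite order and \eqref{eq:W} holds, or (b) $k$ is a Gaussian or IMQ kernel and $x\cdot\nabla V(x)\to\infty$ as $|x|\to\infty$. Then
\begin{equation}\label{eq:weak}
\frac1L\sum_{\ell<L}\BL(\mu_\ell,\nu_p)\to0\qquad\text{and}\qquad\mu_{\ell(L)}\Rightarrow\nu_p.
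\end{equation}
\end{thm}

The implied constants may depend on $W$ and on all the data other than $L$. The leading coefficient $C_*$ does not depend on the target, the kernel or $\sigma$. The theorem rests on the following fact, which makes no reference to SVGD.

\begin{prop}\label{prop:volume}
For almost every $W$, for every order $s\in\{1,2,\dots\}\cup\{\omega\}$ and every $K$,
\[
\Gamma_L(\mu_0)\le C_*\log L+\frac{d^2(m+1)}{\alpha s}\,L+O(1).
\]
\end{prop}

The idea is simplest in the analytic case. A given $\Phi\in\F_L$ can expand volume by a large power of $L$ only on a set of small Lebesgue measure. To make $\E_{\mu_0}[J_\Phi]$ large, it must align that set with $\mu_0$. But $J_\Phi$ is determined, up to a bounded error, by polynomially many bits. At a polynomially small scale, $\mu_0$ has many more independently placed pieces than that, and no $\Phi$ can be aligned with a significant fraction of them.

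\rem{With $q=d$, $G_0=\id$ and $\sigma$ small, $\mu_0$ is the image of $\lambda$ under a diffeomorphism that is $C^m$ close to the identity. With $d\ge2$, $\lambda$ uniform on $[0,1]$ and $G_0(z)=(z,0,\dots,0)$, it is carried by a slightly bent segment. Every iterate is then carried by a curve and is singular with respect to $\nu_p$, so convergence in KL divergence or total variation is impossible. The deformation cannot be omitted here. If $W=0$, the target is standard Gaussian and $k$ is radial, then $\phi^*_{\mu_\ell}$ is tangent to the first axis along that axis, and all iterates remain on it.}

\rem{The deformation may also be taken infinitely differentiable. With $a_j=\sigma2^{-j^2}$, the threshold \eqref{eq:t} in the proof is $O(\log^2L)$ for analytic kernels, and the same argument gives $\En_L=O(\log^2L)$.}

\rem{By part 1, for each $\eta>0$ only $O(\log L)$ of the first $L$ iterates have $D_\ell>\eta$. In particular, only $O(\log L)$ of the steps are capped. We do not prove that there are finitely many such iterates, so the theorem does not assert convergence of the last iterate.}

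\subsection{Large Sample Asymptotic}\label{sec:sample}

The bound on $\Gamma_L$ is uniform over maps, so it is unaffected by the dependence of the SVGD maps on the particles. Given $W$, draw $x^1,x^2,\dots$ independently from $\mu_0$. Let $\hat\mu^n_\ell$ be the iterates \eqref{eq:svgd} started from $\hat\mu_0^n=\frac1n\sum_{i\le n}\delta_{x^i}$.

\begin{thm}\label{thm:particles}
Almost surely, for all targets satisfying \eqref{eq:V}, all analytic kernels and all $0<\epsilon\le1/(2R)$,
\[
\sup_{n\ge L^{2d+6}}\ \frac1L\sum_{\ell<L}\D(\hat\mu^n_\ell\,\|\,\nu_p)=O\Big(\sqrt{\frac{\log L}L}\Big).
\]
If condition (a) or (b) of Theorem~\ref{thm:main} also holds, then $\sup_{n\ge L^{2d+6}}\frac1L\sum_{\ell<L}\BL(\hat\mu^n_\ell,\nu_p)\to0$.
\end{thm}

\subsection{Initializations That Need No Deformation}\label{sec:fixed}

Let $H_j=-\sum_Q\mu_0(Q)\log\mu_0(Q)$, where $Q$ runs over the half-open dyadic cubes of side $2^{-j}$. The measure $\mu_0$ has \emph{information dimension $d$} if $H_j/(j\log2)\to d$.

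\begin{thm}\label{thm:fixed}
Let $\mu_0$ be any probability measure with a finite second moment. Then $\frac1L\sum_{\ell<L}D_\ell\to0$ in each of the following cases.

1. The kernel has order $1$, and $\mu_0$ is absolutely continuous or has information dimension $d$.

2. The kernel is Gaussian or IMQ, $d=1$, and $\mu_0$ has no atom.

\noindent
In both cases \eqref{eq:W} implies \eqref{eq:weak}. Conversely, in any dimension, $\inf_\ell\BL(\mu_\ell,\nu_p)>0$ if $\mu_0$ has an atom.
\end{thm}

Thus on the line, for these kernels and under \eqref{eq:W}, the convergence \eqref{eq:weak} holds if and only if $\mu_0$ has no atom.

\subsection{Comparison with Existing Results}\label{sec:compare}

The closest results are the population bounds of \cite{liu17,korba,salim,sun,lgln}. In particular, \cite[Theorem 1]{lgln} gives $\D(\bar\mu_L\,\|\,\nu_p)^2=O(1/L)$ under \eqref{eq:V}, with a constant that grows with $\KL(\mu_0\,\|\,\nu_p)$. None of these bounds applies to a singular $\mu_0$. Theorem~\ref{thm:main} covers the targets of \cite{lgln} and loses one logarithm. It asks for more smoothness of the kernel, which the two standard kernels have. Stronger modes of convergence are known for special kernels and regular initial densities \cite{chizat,teolis}. We know of no earlier theorem giving convergence of the population iteration to a general target from a singular measure.

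The finite-particle theory also relies on finite entropy. Shi and Mackey \cite{shi} compare the particles with a population run that has finite KL divergence. Banerjee, Balasubramanian and Ghosal \cite{bbg}, followed by \cite{bbk,lgln}, use the KL divergence of the joint law of the particles, which is infinite for draws from a singular measure. When that divergence is $O(n)$, their dependence on $n$ is much better than that of Theorem~\ref{thm:particles}.

Several of our tools are borrowed. Tracking log-Jacobians along SVGD appears in \cite{liu17,han}, and SVGD is related to variational inference over maps in \cite{chu}. Our meaning of ``almost every'' follows the notion of prevalence \cite{hsy}. The covering of smooth fields by Taylor coefficients is that of Kolmogorov and Tikhomirov \cite{kt}. The principle that a sparse distribution can look dense to a small class of tests is familiar in pseudorandomness \cite{rttv}. The tightness argument for case (b) adapts the coercive Stein functions of \cite{gm}.

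\section{Conclusion and Open Questions}

Finite KL divergence is not needed for SVGD to converge on average. Positive dimension suffices for almost every initialization, and for analytic kernels it costs at most a logarithm in the rate. Several questions remain. We do not know whether the last iterate converges in this setting, or whether the logarithm is necessary. For kernels of finite order, such as Mat\'ern kernels, Theorem~\ref{thm:main} leaves a residual proportional to $1/s$, which may be an artifact of the covering argument. It would also be useful to have a checkable condition under which a given curve is a good initialization.

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{sec:main}}

Positive constants $c,C$ may change from line to line and never depend on $L$. For $\Phi=(\id+w_{L-1})\circ\dots\circ(\id+w_0)\in\F_L$, let $\Phi_\ell$ denote the composition of the first $\ell$ maps, and put $\Lambda=(K+1)L$. We have $|w_\ell|\le K$, and the singular values of $I+\nabla w_\ell$ lie in $[\frac12,\frac32]$. Therefore
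\begin{equation}\label{eq:basic}
J_\Phi(x)=\sum_{\ell<L}\log\det\big(I+\nabla w_\ell(\Phi_\ell(x))\big),\qquad|J_\Phi|\le dL,\qquad\Phi_\ell(B_L)\subset B_\Lambda\quad(\ell\le L).
\end{equation}
On the convex set $\{\|A\|\le\frac12\}$, the function $\log\det(I+A)$ is $2d$-Lipschitz in the operator norm, since its derivative in the direction $A'$ is $\tr((I+A)^{-1}A')$.

\subsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
Let $w=\epsilon_\ell\phi^*_{\mu_\ell}$. Then $\|w\|_\HH=\epsilon_\ell D_\ell\le1/(2b_1)$. Hence $\|\nabla w\|_F\le\frac12$, and $w\in\U(s,K)$ by \eqref{eq:order}. As $w$ is bounded, all iterates have finite second moments.

If $\|A\|_F\le\frac12$, then $|\tr A^i|\le2^{2-i}\|A\|_F^2$ for $i\ge2$, and so
\[
\log\det(I+A)=\sum_{i\ge1}\frac{(-1)^{i+1}}i\tr A^i\ge\tr A-\|A\|_F^2.
\]
Combining this with \eqref{eq:V}, we get for every $x$
\[
\log\det(I+\nabla w(x))+V(x)-V(x+w(x))\ge\St w(x)-R\epsilon_\ell^2D_\ell^2.
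\]
The $\mu_\ell$-expectation of the right side is $\epsilon_\ell(1-\epsilon_\ell R)D_\ell^2\ge\frac12\epsilon_\ell D_\ell^2$. Sum over $\ell<L$, using $\mu_\ell=\Phi_\ell\mu_0$ and \eqref{eq:basic}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:volume}}

Fix $s$ and $K$, and put $N_L=L^{2d+3}2^{dL/s}$. In the analytic case $N_L=L^{2d+3}$.

\begin{lem}\label{lem:net}
There is a finite set $\Net_L\subset\F_L$ with $\log|\Net_L|\le CN_L$ such that every $\Phi\in\F_L$ has some $\Psi\in\Net_L$ with $\sup_{B_L}|J_\Phi-J_\Psi|\le1$. The constant $C$ depends only on $d,s,K$.
\end{lem}

\begin{proof}
\emph{Stability.} Let $\Phi,\Psi\in\F_L$ be built from fields $w_\ell,\tilde w_\ell$. Suppose that $|w_\ell-\tilde w_\ell|\le\eta$ and $\|\nabla w_\ell-\nabla\tilde w_\ell\|\le\eta$ on $B_\Lambda$ for all $\ell$. For $x\in B_L$, both trajectories stay in $B_\Lambda$. Their distance $e_\ell=|\Phi_\ell(x)-\Psi_\ell(x)|$ satisfies $e_0=0$ and $e_{\ell+1}\le\frac32e_\ell+\eta$, so $e_\ell\le2\eta(3/2)^\ell$. The second derivatives of the fields are uniformly bounded, so \eqref{eq:basic} gives
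\begin{equation}\label{eq:stab}
|J_\Phi(x)-J_\Psi(x)|\le2d\sum_{\ell<L}(\eta+Ce_\ell)\le C_12^L\eta,
\end{equation}
where $C_1\ge1$ depends only on $d,K$. Set $\theta=2^{-L}/(4\sqrt d\,C_1)$.

\emph{Covering one field.} Choose an integer $r\ge1$ and a mesh $h\le1/(4dK)$ such that
\begin{equation}\label{eq:taylor}
K^{r+2}(r+1)(dh)^r\le\theta.
\end{equation}
For finite $s$, take $r=s$ and $h=c2^{-L/s}$ with $c$ small. For $s=\omega$, take $h=1/(4dK)$ and $r=\lceil\log_2(K^2/\theta)\rceil=O(L)$. This works because the left side of \eqref{eq:taylor} is then $K^2(r+1)4^{-r}\le K^22^{-r}$.

Take a grid of $O((\Lambda/h)^d)$ points such that each $x\in B_\Lambda$ is within $h$ of some grid point $y$ in every coordinate. For $w\in\U(s,K)$ and $|\beta|\le r$, the vector $\partial^\beta w(y)$ lies in the ball of radius $K^{r+1}r!$. Partition this ball into $\exp(O(L^2))$ cells of diameter at most $\theta$. Call two fields equivalent if these vectors fall in the same cells for all grid points $y$ and all $|\beta|\le r$. The logarithm of the number of classes is
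\[
O\big((\Lambda/h)^d(r+1)^dL^2\big)=O\big(L^{2d+2}2^{dL/s}\big).
\]

Let $w,\tilde w$ be equivalent, let $x\in B_\Lambda$ and let $|\beta|\le1$. Expand $\partial^\beta w$ and $\partial^\beta\tilde w$ to degree $r-1$ about the grid point near $x$. Each remainder is at most $K^{r+2}(r+1)!\,(dh)^r/r!\le\theta$. The two Taylor polynomials differ at $x$ by at most $\theta e^{dh}\le2\theta$. Hence $|\partial^\beta w(x)-\partial^\beta\tilde w(x)|\le4\theta$.

\emph{Covering the compositions.} Choose one field from each class, and let $\Net_L$ consist of the $L$-fold compositions built from these fields. Then $\log|\Net_L|\le CN_L$. The bound \eqref{eq:stab} with $\eta=4\sqrt d\,\theta$ finishes the proof.
\end{proof}

We use Hoeffding's inequality \cite{hoeffding} in the following form. If $Y_i\in[0,c_i]$ are independent, $\sum_ic_i<\infty$ and $\delta>0$, then
\[
\mathbb P\Big(\sum_i(Y_i-\E Y_i)>\delta\Big)\le\exp\Big(-2\delta^2\Big/\sum_ic_i^2\Big).
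\]
The countable case follows from the finite case because the series converges uniformly.

\begin{proof}[Proof of Proposition~\ref{prop:volume}]
There are countably many pairs $(s,K)$, so it suffices to treat one. Write $G=G_0+W$.

\emph{Step 1: large expansion occurs on small sets.} For $\Psi\in\F_L$ let $\Omega_{\Psi,t}=\{x\in B_L:J_\Psi(x)>t\}$. By the change of variables formula,
\begin{equation}\label{eq:leb}
\Leb(\Omega_{\Psi,t})\le e^{-t}\int_{B_L}e^{J_\Psi}dx=e^{-t}\Leb(\Psi(B_L))\le e^{-t}(2\Lambda)^d.
\end{equation}
Suppose that $t\ge0$ and $|J_\Phi-J_\Psi|\le1$ on $B_L$. Then $J_\Phi\le t+1$ on $B_L\setminus\Omega_{\Psi,t}$, and $J_\Phi\le dL$ everywhere. Markov's inequality for the mass outside $B_L$ gives, for any probability measure $\mu$,
\begin{equation}\label{eq:split}
\E_\mu[J_\Phi]\le t+1+dL\,\mu(\Omega_{\Psi,t})+d\,\E_\mu|x|.
\end{equation}

\emph{Step 2: choice of scale.} Let $j$ be the least nonnegative integer with $2^{\alpha j}\ge L^3N_L$, and set
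\begin{equation}\label{eq:t}
t=\log L+d\log(\Lambda/a_j).
\end{equation}
Then $t\ge0$ for large $L$. Since $j\log2\le\log2+\alpha^{-1}\big((2d+6)\log L+dL/s\big)$, we have
\begin{equation}\label{eq:tbound}
t\le C_*\log L+\frac{d^2(m+1)}{\alpha s}L+C.
\end{equation}
Let $Q_u=2^{-j}(u+[0,1)^q)$ for $u\in\mathbb Z^q$. Two points of one cube are within $\sqrt q\,2^{-j}$ of each other, so \eqref{eq:dim} gives
\begin{equation}\label{eq:squares}
\sum_u\lambda(Q_u)^2\le C2^{-\alpha j}\le\frac C{L^3N_L}.
\end{equation}

\emph{Step 3: one map.} Fix $\Psi\in\Net_L$ and write $\Omega=\Omega_{\Psi,t}$. This set is deterministic, and $\Leb(\Omega)\le(2a_j)^d/L$ by \eqref{eq:leb} and \eqref{eq:t}. We have
\[
\mu_0(\Omega)=\sum_uY_u,\qquad Y_u=\lambda\{z\in Q_u:G(z)\in\Omega\}\in[0,\lambda(Q_u)].
\]
Let $P$ be one of the $2^q$ cosets of $2\mathbb Z^q$ in $\mathbb Z^q$. Condition on all coefficients in \eqref{eq:init} other than $\{\xi_{j,u}:u\in P\}$. If $u\in P$ and $z\in Q_u$, then $\chi(2^jz-u)=1$, and $\chi(2^jz-u')=0$ for every other $u'\in P$. Thus
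\[
G(z)=\tilde G(z)+a_j\xi_{j,u}\qquad(z\in Q_u,\ u\in P),
\]
where $\tilde G$ is fixed by the conditioning. The variables $Y_u$, $u\in P$, are therefore conditionally independent. The density of $a_j\xi_{j,u}$ is at most $(2a_j)^{-d}$. By Fubini's theorem, the conditional mean of $Y_u$ is at most $\lambda(Q_u)\Leb(\Omega)(2a_j)^{-d}\le\lambda(Q_u)/L$. Hoeffding's inequality and \eqref{eq:squares} now give
\[
\mathbb P\Big(\sum_{u\in P}Y_u>\frac2L\Big)\le\exp(-cLN_L),
\]
first conditionally and then unconditionally. The constant $c$ does not depend on $\Psi$.

\emph{Step 4: all maps.} A union bound over the cosets and over $\Net_L$ yields
\[
\mathbb P\Big(\max_{\Psi\in\Net_L}\mu_0(\Omega_{\Psi,t})>\frac{2^{q+1}}L\Big)\le2^q\exp(CN_L-cLN_L).
\]
The right side is summable in $L$. By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:good}
\max_{\Psi\in\Net_L}\mu_0(\Omega_{\Psi,t})\le\frac{2^{q+1}}L\qquad\text{for all large }L.
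\end{equation}
For such $L$, Lemma~\ref{lem:net} and \eqref{eq:split} give $\Gamma_L(\mu_0)\le t+1+d2^{q+1}+d\,\E_{\mu_0}|x|$. The claim follows from \eqref{eq:tbound}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Case (b) does not assume \eqref{eq:W}, and we have no bounded KL divergence to provide tightness. The next lemma obtains tightness from the rate.

\begin{lem}\label{lem:weak}
Assume condition (b). Let $\rho_L$ be probability measures with finite second moments such that $\E_{\rho_L}[V]=O(\log L)$ and $\D(\rho_L\,\|\,\nu_p)\le L^{-1/2}\log L$ for large $L$. Then $\rho_L\Rightarrow\nu_p$.
\end{lem}

\begin{proof}
An IMQ kernel is a scale mixture of Gaussian kernels. So in both cases $\kappa$ has a spectral density $\hat\kappa$ that is bounded away from zero on compact sets. The squared norm of $f$ in $\HH_0$ is a constant multiple of $\int|\hat f|^2/\hat\kappa$. Hence every Schwartz field $f$ whose Fourier transform is supported in a fixed ball lies in $\HH$, with $\|f\|_\HH\le C\|f\|_{L^2}$.

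\emph{Tightness.} Choose a Schwartz function $\psi\ge0$ with compactly supported Fourier transform and $\psi\ge1$ on $B_1$. A suitably rescaled square of a real band-limited Schwartz function will do. For $T\ge1$, the field $f_T(x)=-x\psi(x/T)$ satisfies $\|f_T\|_\HH\le CT^{1+d/2}$ and
\[
\St f_T(x)=(x\cdot\nabla V(x))\,\psi(x/T)-d\,\psi(x/T)-(x/T)\cdot(\nabla\psi)(x/T).
\]
The last two terms are uniformly bounded, and $x\cdot\nabla V$ is bounded below. Let $g(r)=\inf_{|x|\ge r}x\cdot\nabla V(x)$, which tends to infinity. Whenever $g(r)>0$, we have $\St f_T\ge g(r)\mathbf 1\{r\le|x|\le T\}-C$, with $C$ independent of $r$ and $T$. Thus
\[
\rho_L(r\le|x|\le T)\le\frac{C\big(1+T^{1+d/2}\,\D(\rho_L\,\|\,\nu_p)\big)}{g(r)}.
\]
Take $T=L^{1/(d+3)}$, so that $T^{1+d/2}\D(\rho_L\,\|\,\nu_p)\to0$. Integrating $x\cdot\nabla V\to\infty$ along rays shows that $V(x)/\log|x|\to\infty$. By Markov's inequality,
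\[
\rho_L(|x|>T)\le\frac{C\log L}{\inf_{|x|>T}(V(x)-V_*)}\to0.
\]
So $\limsup_L\rho_L(|x|\ge r)\le C/g(r)$, and the sequence is tight.

\emph{Identification of the limit.} Let $\rho$ be a subsequential weak limit. If $f$ is a band-limited Schwartz field, then $\St f$ is bounded and continuous, and $|\E_{\rho_L}\St f|\le\|f\|_\HH\D(\rho_L\,\|\,\nu_p)\to0$. Hence $\E_\rho\St f=0$. Such fields are dense in Schwartz space, and $\nabla V$ grows at most linearly. The identity therefore extends to $f\in C_c^\infty$, and by mollification to $f\in C_c^1$. Taking $f=e^Vv$ with $v\in C_c^\infty(\R^d;\R^d)$ gives $\int(\nabla\cdot v)e^Vd\rho=0$. So $e^V\rho$ has zero distributional gradient and is a multiple of Lebesgue measure. Since $\rho$ is a probability measure, $\rho=\nu_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Proposition~\ref{prop:volume}, which does not depend on the target, the kernel or $\epsilon$. As $W$ is bounded, $\mu_0$ has a finite second moment. By Lemma~\ref{lem:descent} and the monotonicity of $\Gamma_L$,
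\begin{equation}\label{eq:two}
\En_L\le2\Gamma_L(\mu_0)+2(\E_{\mu_0}V-V_*),\qquad\max_{\ell\le L}\E_{\mu_\ell}V\le\E_{\mu_0}V+\Gamma_L(\mu_0).
\end{equation}
Parts 1 and 2 follow from the first bound, Proposition~\ref{prop:volume} and \eqref{eq:avg}. For the last assertion of part 2, let $s\to\infty$; the iterates do not depend on $s$.

In case (a), \eqref{eq:W} implies that for each $\eta>0$ there is $\tau>0$ such that $\D(\rho\,\|\,\nu_p)\le\tau$ forces $\BL(\rho,\nu_p)\le\eta$. Since $\BL\le2$, we get $\BL(\mu_\ell,\nu_p)\le\eta+2D_\ell/\tau$. Now \eqref{eq:weak} follows from part 2.

In case (b), let $I_L=\{\ell<L:D_\ell\le L^{-1/2}\log L\}$. By part 1 and Markov's inequality, $|I_L|/L\to1$. In particular $\ell(L)\in I_L$ for large $L$. Let $\rho_L$ be an iterate that maximizes $\BL(\mu_\ell,\nu_p)$ over $\ell\in I_L$. By the second bound in \eqref{eq:two}, Lemma~\ref{lem:weak} applies to $\rho_L$. Hence $\max_{\ell\in I_L}\BL(\mu_\ell,\nu_p)\to0$, which gives \eqref{eq:weak}.
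\end{proof}

\subsection{Proof of Theorem~\ref{thm:particles}}

\begin{proof}
Take $s=\omega$, fix $K$, and fix a realization of $W$ for which \eqref{eq:good} holds. For each $\Psi\in\Net_L$, Hoeffding's inequality gives
\[
\mathbb P\big(\hat\mu_0^n(\Omega_{\Psi,t})>\mu_0(\Omega_{\Psi,t})+1/L\big)\le e^{-2n/L^2}.
\]
The sum of these probabilities over $\Psi\in\Net_L$ and $n\ge L^{2d+6}$ is at most $CL^2\exp(CL^{2d+3}-2L^{2d+4})$, which is summable in $L$. So almost surely, for all large $L$, we have $\hat\mu_0^n(\Omega_{\Psi,t})\le(2^{q+1}+1)/L$ for all such $\Psi$ and $n$. The strong law of large numbers gives $\sup_n\E_{\hat\mu_0^n}|x|^2<\infty$ almost surely. By Lemma~\ref{lem:net}, \eqref{eq:split} and \eqref{eq:tbound},
\[
\sup_{n\ge L^{2d+6}}\Gamma_L(\hat\mu_0^n)\le C_*\log L+O(1).
\]
Intersect these events over $K$. For every target, $\sup_n\E_{\hat\mu_0^n}V<\infty$, since $V$ grows at most quadratically. Thus both bounds in \eqref{eq:two}, applied to $\hat\mu_0^n$, are $O(\log L)$ uniformly over $n\ge L^{2d+6}$. The first claim follows from \eqref{eq:avg}. For the second, apply the proof of Theorem~\ref{thm:main}(3) to $\{\hat\mu^{n_L}_\ell\}_{\ell<L}$, for an arbitrary sequence $n_L\ge L^{2d+6}$.
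\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
Let $\Phi=\Phi_L\in\F_L(1,K)$ be the SVGD map. By Lemma~\ref{lem:descent} and \eqref{eq:avg}, it suffices to show that $\limsup_LL^{-1}\E_{\mu_0}[J_\Phi]\le0$. Under \eqref{eq:W}, the convergence \eqref{eq:weak} then follows as in case (a) above.

\emph{Absolutely continuous measures.} By \eqref{eq:leb}, $\Leb(\Omega_{\Phi,\sqrt L})\to0$, and hence $\mu_0(\Omega_{\Phi,\sqrt L})\to0$. Apply \eqref{eq:split} with $\Psi=\Phi$ and $t=\sqrt L$.

\emph{A comparison point.} For the other two cases, let $X\sim\mu_0$. Given $X$, let $Y$ be uniform on the dyadic cube of side $2^{-j}$ that contains $X$, where $j\ge0$. The density $f_j$ of $Y$ satisfies $\E\log f_j(Y)=dj\log2-H_j$, and $H_j$ is finite because $\mu_0$ has a finite second moment. Let $\pi_L(x)=c_dL^{-d}e^{-|x|/L}$ be normalized to be a probability density. Then $(\pi_L\circ\Phi)e^{J_\Phi}$ is also a probability density, so Jensen's inequality gives
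\[
\E\big[J_\Phi(Y)+\log\pi_L(\Phi(Y))-\log f_j(Y)\big]\le0.
\]
Since $|\Phi(Y)|\le|X|+\sqrt d+KL$, we obtain
\begin{equation}\label{eq:hist}
\E J_\Phi(Y)\le dj\log2-H_j+d\log L+C,
\end{equation}
with $C$ independent of $j$.

\emph{Information dimension $d$.} Each $\Phi_\ell$ is $(3/2)^\ell$-Lipschitz, so $J_\Phi$ is $C2^L$-Lipschitz by \eqref{eq:basic}. With $j=L$ we have $|J_\Phi(X)-J_\Phi(Y)|\le C$, and the right side of \eqref{eq:hist} is $o(L)$.

\emph{Atomless measures on the line.} For Gaussian and IMQ kernels, $\kappa''$ and $\kappa^{(4)}$ are integrable. Hence $(\zeta^2+\zeta^4)\hat\kappa(\zeta)$ is bounded, and the fields $w_\ell=\epsilon_\ell\phi^*_{\mu_\ell}$ satisfy
\[
\int_\R\big((w_\ell')^2+(w_\ell'')^2\big)\le C\|w_\ell\|_\HH^2\le C.
\]
For any bounded interval $I$ and any $f\in C^1(\R)$, the oscillation of $f$ on $I$ satisfies $(\osc_If)^2\le8\int_I(f^2+(f')^2)$. For $|I|\le1$ this follows from the Cauchy--Schwarz inequality. For $|I|>1$ it follows from $\sup_If^2\le|I|^{-1}\int_If^2+2\int_I|ff'|$.

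For each $\ell$, the images $\Phi_\ell(Q)$ of the dyadic intervals of length $2^{-j}$ are disjoint intervals. By \eqref{eq:basic} and the Cauchy--Schwarz inequality,
\[
\E|J_\Phi(X)-J_\Phi(Y)|\le2\sum_{\ell<L}\sum_Q\mu_0(Q)\osc_{\Phi_\ell(Q)}w_\ell'\le CL\Big(\sum_Q\mu_0(Q)^2\Big)^{1/2},
\]
with $C$ independent of $j$. Keeping $j$ fixed and using \eqref{eq:hist}, we find
\[
\limsup_{L\to\infty}L^{-1}\E_{\mu_0}[J_\Phi]\le C\Big(\sum_Q\mu_0(Q)^2\Big)^{1/2}.
\]
As $j\to\infty$, the sum decreases to the $\mu_0\otimes\mu_0$ measure of the diagonal. This is zero because $\mu_0$ has no atom.

\emph{The converse.} If $\mu_0$ has an atom of mass $\theta>0$, then each $\mu_\ell$ has an atom of mass $\theta$ at some point $y_\ell$. Choose $r\in(0,1]$ with $e^{-V_*}\Leb(B_r)\le\theta/2$. The test function $(r-|x-y_\ell|)_+$ shows that $\BL(\mu_\ell,\nu_p)\ge\theta r/2$ for every $\ell$.
\end{proof}

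\end{document}
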